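# A path proof of the ½ bound for the maximum saving partition problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hassin and Monnot proved that, for five cost functions (minimum, maximum, mean and two convex combinations of item weights), a maximum weight matching yields at least half of the optimal saving in the MAXIMUM SAVING PARTITION PROBLEM on any hereditary set system. We give a simpler proof of this theorem. A single identity, common to the five functions, bounds the saving of a set by the weight of a path through its items, and a path is the union of two matchings.

*Keywords:* Partitioning; Color saving; Matching; Approximation algorithms

## 1. Introduction

Suppose that jobs are to be grouped, and that each group runs on a machine of its own. Job $i$ costs $w_i$ when it runs alone, a group $S$ costs $f(S)$, and only some groups are allowed. We want to save as much as possible compared with running every job alone. When the allowed groups are the independent sets of a graph, this is a weighted node coloring problem.

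Formally, an instance of the MAXIMUM SAVING PARTITION PROBLEM [8] has a finite set $V$ of *items* with weights $w_i\ge 0$, a family $\mathscr S$ of *feasible* subsets of $V$, and a cost function $f$ with $f(\{i\})=w_i$. The family contains all singletons and is closed under taking subsets. The *saving* of a nonempty set $S$ is
$$d(S)=w(S)-f(S),\qquad\text{where } w(S)=\sum_{i\in S}w_i .$$
We seek a partition of $V$ into feasible sets with maximum total saving.

For node coloring with $f\equiv 1$, the approximation ratio $\frac12$ was obtained in [3] and was later raised to $\frac23$ [7], $\frac34$ [6,9] and $\frac{289}{360}$ [5]. Demange, de Werra, Monnot and Paschos [2] obtained the ratio $\frac12$ for coloring when a class costs its largest weight. Hassin and Monnot [8, Theorem 1] extended this bound to all hereditary families and to five cost functions. That theorem is our subject. Their results on other algorithms and on hardness are not treated here.

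The proof in [8] is the only earlier proof of the full statement that we know. It sorts each set $S$ of an optimal solution and pairs the first item with the second, the third with the fourth, and so on, leaving a singleton when $|S|$ is odd. It then asserts that these pairs retain half of $d(S)$, and leaves the verification to the reader. This verification is an estimate of an alternating sum of weights, and it depends on both $f$ and the parity of $|S|$.

We keep *all* consecutive pairs instead of every second one. Each interior item then contributes exactly its own weight, so there is no alternating sum to estimate and no parity to consider. Only the two end items have to be examined. The idea of sorting an optimal set is taken from [8]. Splitting a path or a tour into two matchings is a standard device, used for instance by Christofides [1] and by Drake and Hougardy [4]. What we add is identity (1) below, together with the choice of end items that makes it apply to all five functions.

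We write $OPT$ for an optimal partition, $opt$ for its saving, and $apx$ for the saving of the algorithm. We let $H$ be the graph on $V$ whose edges are the feasible 2-sets, where edge $\{i,j\}$ has weight $d(\{i,j\})$. Section 2 recalls the algorithm and proves the theorem, without relying on any earlier result.

## 2. ½-approximation

Algorithm **optimal 2-packing** [8]:

1. Find a maximum weight matching in $H$.
2. Return its edges, together with a singleton for each unmatched item.

A singleton saves nothing, so $apx$ is the maximum weight of a matching in $H$.

**Theorem 1** (Hassin and Monnot [8]). *Fix $0\le\alpha<1$. Then $opt\le 2\,apx$ if $f$ is one of the following functions, given by their values on a set with weights $x_1\ge\dots\ge x_l$, $l\ge2$:*

- **Min**: $x_l$.
- **Max**: $x_1$.
- **Mean**: $(x_1+\dots+x_l)/l$.
- **Max-Convex**: $\alpha x_1+(1-\alpha)x_2$.
- **Ext-Convex**: $\alpha x_1+(1-\alpha)x_l$.

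**Proof.** A pair with weights $x\ge y$ costs $\lambda x+(1-\lambda)y$, where $\lambda=0,1,\frac12,\alpha,\alpha$, respectively. Let $S\in OPT$ have $l\ge 2$ items. Number them $1,\dots,l$ so that

(a) $f(\{i,j\})=\lambda w_i+(1-\lambda)w_j$ whenever $i<j$;

(b) $f(\{1,l\})\le f(S)$.

For **Mean**, every order satisfies (a), and putting the two lightest items at the ends gives (b). For the other functions, use nonincreasing order of weight. Then (a) holds, and (b) is an equality, except for **Max-Convex**, where it follows from $w_l\le w_2$.

Subsets of $S$ are feasible, so $1,2,\dots,l$ is a path in $H$. By (a), its weight is
$$\sum_{i=1}^{l-1}\bigl((1-\lambda)w_i+\lambda w_{i+1}\bigr)=w(S)-\lambda w_1-(1-\lambda)w_l=w(S)-f(\{1,l\}),\tag{1}$$
which is at least $d(S)$ by (b).

Thus the sets of $OPT$ give node-disjoint paths of total weight at least $opt$. Taking their edges alternately splits them into two matchings, each of weight at most $apx$. $\square$

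As observed in [8], the factor 2 is attained for all five functions. For example, if $V$ is a feasible set of three items of weight 1, then $opt=2$ and $apx=1$.

**Remark 2.** The sorted order would not do for **Mean**. A set with weights $1,0,0$ saves $\frac23$, while its sorted path has weight only $\frac12$. The order $0,1,0$ used in the proof gives a path of weight 1.

**Remark 3.** The cost of a set with three or more items enters the proof only through (b), and sub-additivity, which is assumed in [8], is not used. Hence $opt\le 2\,apx$ whenever each feasible set with at least two items has a numbering that satisfies (a) and (b) for some $\lambda$. An example outside the list above is the median weight, defined for a set of even size as the average of its two middle weights. The numbering used for **Mean** works for it unchanged.
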